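# The fixed point iteration of positive concave mappings converges geometrically: a short proof without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Piotrowski and Cavalcante that the iterates of a positive concave mapping with a fixed point converge geometrically from every starting point. The proof consists of three applications of the definition of concavity. It needs neither Thompson's metric nor an earlier convergence theorem. It also avoids monotonicity, on which the classical arguments for concave operators rest. The conclusion is stronger than the original one: continuity is not assumed, and every step reduces the largest relative error by an explicit factor that does not depend on the starting point.

## I. Introduction

Power control and load estimation in wireless networks [1], [2], as well as inference in some implicit neural networks [3], are carried out by iterating a positive concave mapping $f$ on the nonnegative cone. If $f$ has a fixed point $x^\star$, Yates' theory of standard interference mappings shows that the iterates converge to it [1]. That theory gives no rate, and in its full generality the convergence can be sublinear [4, Example 2]. Huang and Yates obtained a geometric rate for minima of finitely many affine mappings [5]. Piotrowski and Cavalcante extended this conclusion to all continuous positive concave mappings with a fixed point [6, Proposition 3]. Their theorem is the subject of this note.

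The proof in [6] first turns concavity into a power-type bound on compact sets, and from it deduces local contractivity in Thompson's metric. It then uses Yates' theorem to bring the iterates into a compact neighborhood of $x^\star$. Finally, it transfers the estimate to a norm and accounts for the initial iterates.

The shortest alternative that we know comes from older work on monotone operators. One proves that $f$ is monotone, that is, $x\le y$ implies $f(x)\le f(y)$. One then encloses the starting point in an order interval and traps the iterates between two auxiliary sequences. This is the method behind Du's theorem on increasing concave operators [7], [8, Theorem 2.1.2]. Lincoln and Rantzer use a version of it for value iteration, with multiples of the fixed point as the auxiliary sequences [9]. More recent results on rates of convergence in cones [10], [11] also assume monotonicity.

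We show that the theorem does not need this comparison. We use instead the textbook argument that a convex function bounded above near a point is continuous there [12, Ch. I, Lemma 2.1]. Our observation is that, on the box with opposite corners $0$ and $2x^\star$, this argument produces a constant smaller than one, and that the same constant works on the whole cone. The box is a ball of a weighted maximum norm, a familiar tool in power control [4]. The contributions are the following.

1. We prove the theorem directly from the definitions, without continuity, and obtain global linear convergence in a weighted maximum norm (Proposition 1).
2. We show that monotonicity is not hidden in the proof, by applying the same argument to concave mappings that are not monotone (Corollary 1 and Example 1).
3. We check that nothing is lost in the convergence factor. In particular, our factor is strictly smaller than the explicit one in [6] (Proposition 2).

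The complete proof is in Sect. III-A and relies only on the definitions in Sect. II. The material in the Appendix is needed only to compare factors in Sect. III-C.

## II. Preliminaries

We write $x[i]$ for the $i$th coordinate of $x\in\mathbb R^k$. The vectors with nonnegative coordinates form the cone $\mathbb R^k_+$, and those with positive coordinates form $\operatorname{int}(\mathbb R^k_+)$. Inequalities between vectors hold coordinatewise. The *fixed point iteration* of $f$ from $x_1$ is the sequence given by $x_{n+1}=f(x_n)$ for $n\ge1$.

**Definition 1.** Let $c\in[0,1)$. A sequence $(x_n)$ converges to $x^\star$ *geometrically* with factor $c$ in a norm $\|\cdot\|$ if there is $\gamma>0$ such that $\|x_{n+1}-x^\star\|\le\gamma c^n$ for all $n\ge1$. It converges *linearly* with factor $c$ if $\|x_{n+1}-x^\star\|\le c\|x_n-x^\star\|$ for all $n\ge1$.

**Definition 2.** A mapping $f$ from a convex set $D\subseteq\mathbb R^k$ to $\mathbb R^k$ is *concave* if
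$$f((1-s)x+sy)\ge(1-s)f(x)+sf(y)$$
for all $x,y\in D$ and $s\in[0,1]$. A concave mapping $f\colon\mathbb R^k_+\to\operatorname{int}(\mathbb R^k_+)$ is called *positive concave* (PC).

A fixed point $x^\star$ of a PC mapping has positive coordinates, so it defines the norm
$$\|h\|_\star=\max_i\frac{|h[i]|}{x^\star[i]}.$$
Thus $\|h\|_\star\le r$ means exactly that $-rx^\star\le h\le rx^\star$.

## III. Convergence of the fixed point iteration of PC mappings

We prove the theorem in Sect. III-A, compare the proof with the monotone method in Sect. III-B, and relate our factor to those of [6] in Sect. III-C.

### A. Linear and geometric convergence

The idea is to restrict $f$ to the line through $x^\star$ and $x$. By concavity, the slope of the chord from $x^\star$ to $x$ lies between the slopes of two other chords, and a lower bound on $f$ controls both.

**Proposition 1.** *Let $f$ be a PC mapping, not necessarily continuous, with a fixed point $x^\star$, and set*
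$$c=1-\min_i\frac{f(0)[i]}{x^\star[i]}.\tag{1}$$
*Then $c\in[0,1)$ and*
$$\forall x\in\mathbb R^k_+\qquad\|f(x)-x^\star\|_\star\le c\,\|x-x^\star\|_\star.\tag{2}$$
*Consequently, for every $x_1\in\mathbb R^k_+$, the fixed point iteration converges to $x^\star$ geometrically with factor $c$ in every norm on $\mathbb R^k$.*

*Proof.*

*1) A lower bound on $f$:* For $y\in\mathbb R^k_+$ and $s\in(0,1)$, we have $f(y)\ge(1-s)f(0)+sf(y/s)\ge(1-s)f(0)$. Letting $s\to0$ gives
$$f(y)\ge f(0)\ge(1-c)x^\star.\tag{3}$$
The choice $y=x^\star$ shows that $c\ge0$, and positivity of $f(0)$ shows that $c<1$.

*2) Three chords:* For $x\ne x^\star$, write $x=x^\star+tu$ with $t=\|x-x^\star\|_\star$, and let $T=\max\{1,t\}$. Since $\|u\|_\star=1$, the points $x^\star\pm u$ lie in $\mathbb R^k_+$. So does $x^\star+Tu$, which is either $x^\star+u$ or $x$. We have
$$-cx^\star\ \le\ \frac{f(x^\star+Tu)-x^\star}{T}\ \le\ \frac{f(x)-x^\star}{t}\ \le\ x^\star-f(x^\star-u)\ \le\ cx^\star.\tag{4}$$
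The outer inequalities follow from (3) and $T\ge1$. Since $f(x^\star)=x^\star$, the inner ones are the definition of concavity applied to
$$x=\Big(1-\frac tT\Big)x^\star+\frac tT(x^\star+Tu)\qquad\text{and}\qquad x^\star=\frac{x+t(x^\star-u)}{1+t},$$
respectively. Now (4) gives $\|f(x)-x^\star\|_\star\le ct$. This is (2), which is trivial for $x=x^\star$.

*3) Iteration:* Every norm on $\mathbb R^k$ satisfies $\|\cdot\|\le K\|\cdot\|_\star$ for some $K>0$. Hence (2) yields $\|x_{n+1}-x^\star\|\le K\|x_1-x^\star\|_\star\,c^n$. ∎

For continuous $f$, the last assertion gives [6, Proposition 3].

**Remark 1.** Inequality (2) shows that the fixed point is unique. It is an equality at $x=0$, so its constant is the best possible for every $f$. If the best constant is not wanted, the limit in Part 1 can be omitted: the single value $s=1/2$ leads to the factor $(1+c)/2<1$.

**Remark 2.** Inequality (2) compares $x$ only with $x^\star$, and it does not make $f$ a contraction. For instance, the PC mapping $x\mapsto1+\sqrt x$ has a fixed point but is not Lipschitz on $\mathbb R_+$. In particular, it is not a contractive interference function in the sense of [4].

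### B. The role of monotonicity

For comparison, we transcribe the method of Lincoln and Rantzer [9] to PC mappings. It has four steps.

1. Deduce from concavity and positivity that $f$ is monotone (see [2, Proposition 1]).
2. Show that $f((1-a)x^\star)\ge(1-ca)x^\star$ for $a\in[0,1]$, and that $f((1+b)x^\star)\le(1+cb)x^\star$ for $b\ge0$.
3. Choose such $a$ and $b$ with $(1-a)x^\star\le x_1\le(1+b)x^\star$.
4. Use monotonicity inductively to obtain $(1-c^na)x^\star\le x_{n+1}\le(1+c^nb)x^\star$.

This route leads to the same factor, so we do not claim the form of (1) as new. What changes is the proof. The two estimates in step 2 concern only multiples of $x^\star$, and the other steps serve to carry them over to the actual iterates. In (4), two estimates of the same kind apply to the iterate itself. The monotonicity lemma and the enclosing sequences are replaced by the single lower bound (3).

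PC mappings on the whole cone are in fact monotone, but the following corollary shows that our argument does not depend on this.

**Corollary 1.** *Let $x^\star\in\operatorname{int}(\mathbb R^k_+)$, and let $D\subseteq\mathbb R^k$ be a convex set containing $\{x: 0\le x\le2x^\star\}$. Let $f\colon D\to D$ be concave with $f(x^\star)=x^\star$. Suppose that, for some $c\in[0,1)$, we have $f(y)\ge(1-c)x^\star$ for all $y\in D$. Then the inequality in (2) holds on $D$, and every fixed point iteration in $D$ converges geometrically to $x^\star$ with factor $c$.*

*Proof.* Part 2 of the proof of Proposition 1 uses only concavity, the equality $f(x^\star)=x^\star$, and the assumed lower bound. It evaluates $f$ only at points among $x$, $x^\star$ and $x^\star\pm u$, all of which belong to $D$. Part 3 is unchanged. ∎

**Example 1.** Let $D=[0,2]$ and $f(x)=(5-x^2)/4$. This mapping is concave, has range $[1/4,5/4]$, and fixes $x^\star=1$. It is strictly decreasing, so step 1 above fails. Corollary 1 still gives $|f(x)-1|\le\frac34|x-1|$, with equality at $x=2$.

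### C. The convergence factor and the spectral radius

The statement of [6, Proposition 3] asserts only that some factor exists. Its proof and the discussion in [6, Sect. III-C] identify that factor with a local contraction factor in Thompson's metric, for which an explicit value $c_U$ is given (see Definition 3 and Fact 1 in the Appendix). We now recover this additional information.

**Proposition 2.** *Let $f$ be a continuous PC mapping with a fixed point $x^\star$, let $c$ be given by (1), and let $U\subset\operatorname{int}(\mathbb R^k_+)$ be a compact neighborhood of $x^\star$.*

*(i) We have $\rho(f_\infty)\le c<c_U$.*

*(ii) If $q\in(0,1)$ is any local contraction factor of $f$ on $U$, then every fixed point iteration also converges geometrically with factor $q$ in every norm.*

*Proof.* (i) Suppose that $f_\infty(v)=\lambda v$ with $v\in\mathbb R^k_+\setminus\{0\}$ and $\lambda\ge0$. Put $x=pv$ in (2), divide by $p$, and let $p\to\infty$. This gives $\lambda\|v\|_\star\le c\|v\|_\star$, so $\rho(f_\infty)\le c$.

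With $\mu$ and $\lambda_0$ as in Fact 1, we have $f(0)\ge\mu f(x^\star)=\mu x^\star$, and hence $c\le1-\mu$. Strict concavity of the logarithm gives $\ln((1-\mu)\lambda_0+\mu)>(1-\mu)\ln\lambda_0$, that is, $1-\mu<c_U$.

(ii) As in [6], we pass to a tail of the sequence. By Proposition 1, there is $N$ such that $x_n\in U$ for all $n\ge N$. For these $n$, the numbers $d_n=d_T(x_n,x^\star)$ satisfy $d_n\le q^{n-N}d_N$. The bound $|e^a-1|\le e^{|a|}-1$ and convexity of the exponential then give
$$\|x_n-x^\star\|_\star\le e^{d_n}-1\le q^{n-N}(e^{d_N}-1).$$
The finitely many earlier terms and a change of norm affect only the constant $\gamma$. ∎

If $0$ is a local contraction factor, then so is every $q\in(0,1)$, and (ii) gives the same conclusion as the proof in [6] does for this case. The first inequality in (i) is the counterpart, for our factor, of [6, Proposition 4].

## IV. Applications

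Formula (1) involves the unknown fixed point, but any known bound $x^\star\le z$ turns it into an estimate that is available before iterating. Starting from $x_1=0$, Proposition 1 gives
$$\max_i\frac{|x_{n+1}[i]-x^\star[i]|}{x^\star[i]}\le\Big(1-\min_i\frac{f(0)[i]}{z[i]}\Big)^n.\tag{5}$$

For power control with a maximum transmit power $\bar p$ [6, Sect. IV-A], we can take $z[i]=\bar p$. Here $f(0)[i]$ is the power that user $i$ would select if all other users were silent.

For load estimation [6, Sect. IV-B], we can take $z[i]=1$ whenever the fixed point exists and overloads no base station. Here $f(0)[i]$ is the load of base station $i$ in the absence of interference.

In both cases, one evaluation of $f$ bounds the number of iterations needed for a prescribed relative accuracy. The bound holds from the first step, and the asymptotic rate may be faster.

## V. Summary and final remarks

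Geometric convergence for PC mappings follows from a uniform positive lower bound on the mapping and a comparison of three chords through the fixed point. The proof also shows where strict positivity enters. For a nonnegative concave mapping with a positive fixed point, the argument still gives (2), but $c=1$ as soon as one coordinate of $f(0)$ vanishes. This is what happens in the sublinear example in [6, Example 3].

## Appendix: Definitions and known results

**Definition 3.** Thompson's metric on $\operatorname{int}(\mathbb R^k_+)$ is $d_T(x,y)=\max_i|\ln(x[i]/y[i])|$. A number $q\in[0,1)$ is a *local contraction factor* of $f$ on $U$ if $d_T(f(x),f(y))\le q\,d_T(x,y)$ for all $x,y\in U$.

**Fact 1** ([6, Proposition 1 and its proof]). Let $f$ and $U$ be as in Proposition 2. Define $\lambda_0>1$ by $\ln\lambda_0=\max_{x,y\in U}d_T(x,y)$, and choose $\mu\in(0,1)$ such that $f(0)\ge\mu f(x)$ for all $x\in U$. Then
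$$c_U=\frac{\ln((1-\mu)\lambda_0+\mu)}{\ln\lambda_0}$$
is a local contraction factor of $f$ on $U$.

We use only the formula for $c_U$, and only for comparison.

**Definition 4** ([6, Definitions 3 and 4]). The *asymptotic mapping* of a continuous PC mapping $f$ is $f_\infty(x)=\lim_{p\to\infty}f(px)/p$. Its *spectral radius* $\rho(f_\infty)$ is the largest $\lambda\ge0$ such that $f_\infty(v)=\lambda v$ for some nonzero $v\in\mathbb R^k_+$.
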